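# Optimal Motion Estimation at All Signal-to-Noise Ratios for a Large Eye in a Gaussian World

Claude

*Autonomous unpublished manuscript*

---

Potters and Bialek found that the optimal estimator of visual motion is a correlator at low signal-to-noise ratio (SNR) and a ratio of gradients at infinite SNR. We solve the problem between these limits when the number $N$ of photoreceptors is large. We use their model of Brownian rotation, Gaussian contrast with exponential time correlations, white receptor noise and no aliasing. The contrast spectrum and correlation time are assumed continuous and positive up to the Nyquist frequency, and estimators may be acausal. An explicit correlator in a moving frame is asymptotically optimal. Its equivalent input noise has a closed form, with relative error $O(\mathcal N^{-1/5})$ uniformly in frequency and SNR, where $\mathcal N\asymp N\min(1,\mathrm{SNR}^2)$ is large. At fixed SNR and bounded frequency, the best Volterra estimator of order at most three has noise proportional to $N^{-1}(\log N/\log\log N)^3$, and we find the constant. Finally, every estimator with bounded memory, bounded mean response and gain bounded away from zero has a noise floor independent of $N$. Under these conditions this proves the conjecture that an output non-linearity cannot remove the systematic error of a correlator.

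## 1 Introduction

Think of standing on the deck of a small boat as night falls. The shore swings back and forth, its lights flicker, and no single patch of the scene says much about how the boat is turning. The whole scene says a great deal, because every patch is displaced by the same angle. An estimator of rigid motion thus has two resources: the quality of the signal in each receptor, and the number of receptors. This paper works out, in one definite model, how to use a large number of receptors whatever the quality of their signals.

### 1.1 Physical limits and two classical algorithms

Potters and Bialek [12] wrote the least-squares estimator of angular velocity as an expectation value in a field theory. At low SNR their expansion gives the correlator of Hassenstein and Reichardt [8]. Without receptor noise their saddle point gives a ratio of temporal and spatial gradients. In between they reach an integro-differential equation for which they find no closed solution. The gap matters: in typical experiments on the fly's H1 neuron, about a thousand receptors each have an SNR near one [2].

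They also studied the dependence of the noise on $N$. Assuming that the optimal estimate stays near the true trajectory, they argued that its noise falls as $1/N$. They showed that a correlator with a fixed, non-instantaneous kernel has a noise term independent of $N$. They suggested, without proof, that no static non-linearity at the output removes this term.

### 1.2 Choosing a problem

We take the Gaussian model of [12, §3.4], with a contrast spectrum and correlation time that are continuous and positive on the whole band of spatial frequencies. The receptor spacing stays fixed as $N$ grows, and estimators may use both past and future data. We prove three results.

1. **The optimal estimator** (Theorem 1). When $N\min(1,\mathrm{SNR}^2)$ is large, we determine the conditional mean and its noise spectrum to leading order, uniformly in SNR and frequency. Closeness to the true trajectory is part of the conclusion.
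2. **The best correlator** (Theorem 2). If its kernel is tuned to $N$, a correlator can escape the noise floor, but it cannot reach $1/N$. At fixed SNR and bounded frequency it loses a factor of order $(\log N/\log\log N)^3$, with an explicit constant. Cubic terms do not help.
3. **Output non-linearities** (Theorem 3). Finite memory and a bounded mean response give an explicit noise floor at every frequency where the gain is non-zero.

### 1.3 Relation to previous work

Later accounts of the theory, including a recent review, describe the optimal estimator through its two limits [2, 3]. Local estimators have been constructed empirically from natural movies [15], and higher-order correlations have been shown to help on naturalistic inputs [7]. We know of no previous solution of the model of [12] at intermediate SNR.

The nearest results outside neuroscience concern the registration of a static image. Aguerrebere et al. [1] computed Cramér–Rao and Ziv–Zakai bounds for finitely many shifted frames, and tested their tightness numerically. Clement et al. [6] reached the Cramér–Rao bound in simulations by fitting the latent image. Here the image itself changes, the unknown is a whole path, and attainment of the bound is proved.

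Several of our tools are borrowed. The lower bound in Theorem 1 is Van Trees' Bayesian Cramér–Rao inequality [17], whose spectral form is familiar in optical phase tracking [10]. The new part is the matching upper bound. It combines coarse-to-fine registration [11] with a one-step correction computed from an independent part of the data [13]. Decoding in a frame that follows the estimated drift was proposed for human vision in [4]. Theorem 2 concerns the low-degree mean-square error of [14], and its lower bound is a duality argument in the spirit of [16]. Moment matching at degree $\log n/\log\log n$ is known from the estimation of non-smooth functionals [5].

## 2 A Simple Example: One Fourier Mode

Much of the problem can be seen in a single spatial frequency $k$. Let $\theta$ be a two-sided Brownian motion with increments $\theta_{ts}=\theta(t)-\theta(s)$ of variance $2D|t-s|$. We observe

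$$Y(t)=e^{ik\theta(t)}\,[c(t)+\xi(t)].\tag{1}$$

Here $\xi$ is circular complex white noise of unit strength. The contrast $c$ is a stationary circular complex Gaussian process with covariance $\Sigma(t)=\sigma e^{-\gamma|t|}$. The three processes are independent. Since $e^{ik\theta}\xi$ is again white noise independent of $(\theta,c)$, this is the usual additive model.

The covariance operator of $c+\xi$ is $\Gamma=1+\Sigma$. Fourier transformation gives $\Gamma^{-1}=1-G$, where

$$G(t)=\frac{\sigma\gamma}{\beta}e^{-\beta|t|},\qquad \beta=\sqrt{\gamma^2+2\sigma\gamma}.\tag{2}$$

A superscript $\theta$ on an operator means that its kernel is multiplied by $e^{ik\theta_{ts}}$, which is a unitary conjugation. Given $\theta$, the data are Gaussian with covariance $\Gamma^\theta$.

We write $\|\cdot\|$ for the $L^2$ norm of a function or kernel, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use the standard Gaussian calculus [9], including the hypercontractive bound $\|X\|_p\le(p-1)\|X\|_2$ for $p\ge2$ and $X$ of degree two in Gaussian variables.

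### 2.1 Quadratic forms

For a Hermitian kernel $A\in L^1\cap L^2(\mathbb R^2)$, put

$$Q[A]=\iint \bar Y(t)A(t,s)Y(s)\,dt\,ds,$$

where the noise–noise term is a double Wiener–Itô integral. For $A$ of finite rank this means $\langle Y,AY\rangle-\operatorname{tr}A$, and the general case is a mean-square limit. If $a$ is real and antisymmetric, then $Q[ia]=\iint a(t,s)\operatorname{Im}[Y(t)\bar Y(s)]$, which is a correlator. Wick's theorem gives

$$E(Q[A]\mid\theta)=\operatorname{tr}(A\Sigma^\theta),\qquad \operatorname{Var}(Q[A]\mid\theta)=\|(\Gamma^\theta)^{1/2}A(\Gamma^\theta)^{1/2}\|^2,\tag{3}$$

where $\operatorname{tr}(AB)=\iint A(t,s)B(s,t)$.

Split $Q=Q^c+Q^\xi$, where $Q^c$ is the term quadratic in $c$. The rest has conditional mean zero, and

$$E(Q^\xi[A]^2\mid\theta)=\|A\|^2+2\operatorname{tr}(A\Sigma^\theta A)\le\|A\|^2+2\sigma\int\Big(\int|A(t,s)|\,ds\Big)^2dt.\tag{4}$$

These formulae also hold for a random kernel independent of $(c,\xi)$, after conditioning on it.

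### 2.2 Information about velocity

Test functions $f,u$ are real Schwartz functions, and $v(f)=\int f\,d\theta$ is the velocity smeared with $f$. An even function $a(\omega)$ acts as a filter, so that $\langle u,au\rangle=\int a|\hat u|^2d\omega/2\pi$. Put

$$\epsilon_{ts}=\int_s^tu,\qquad \|u\|_-^2=\langle u,(1+\omega^2)^{-1}u\rangle.$$

By Plancherel's theorem,

$$\int\epsilon_{s+\ell,s}^2\,ds=\Big\langle u,\frac{2(1-\cos\omega\ell)}{\omega^2}u\Big\rangle\le\min\big\{\ell^2\|u\|^2,\ (\ell^2+4)\|u\|_-^2\big\}.\tag{5}$$

The information carried by the mode will be $k^2$ times

$$\mu(\omega)=\frac{4\sigma^2\gamma}{\beta(\beta+\gamma)\,[(\beta+\gamma)^2+\omega^2]}.\tag{6}$$

**Lemma 1.** *The kernels $A=i\epsilon_{ts}G^\theta(t,s)$ and $H=i\epsilon_{ts}\Sigma^\theta(t,s)$ satisfy $\Gamma^\theta A\Gamma^\theta=H$, and for every path $\theta$*

$$\|(\Gamma^\theta)^{1/2}A(\Gamma^\theta)^{1/2}\|^2=\|(\Gamma^\theta)^{-1/2}H(\Gamma^\theta)^{-1/2}\|^2=\iint\epsilon_{ts}^2\,G(t-s)\Sigma(t-s)=\langle u,\mu u\rangle.\tag{7}$$

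*Proof.* Let $\epsilon$ be multiplication by the bounded function $\int_0^tu$. Then $H=i[\epsilon,\Gamma^\theta]$ and $A=-i[\epsilon,(\Gamma^\theta)^{-1}]$, which gives the first claim. Both squared norms equal $\operatorname{tr}(AH)$, in which the phases cancel. For the last equality use (5), the formula $G(t)\Sigma(t)=(\sigma^2\gamma/\beta)e^{-(\beta+\gamma)|t|}$, and

$$\int e^{-b|t|}\,\frac{2(1-\cos\omega t)}{\omega^2}\,dt=\frac{4}{b(b^2+\omega^2)}.\qquad\square$$

Polarizing (7) gives

$$\iint\epsilon_{ts}\,G(t-s)\Sigma(t-s)\,\theta_{ts}\,dt\,ds=v(\mu u),\tag{8}$$

because both sides are linear in $\theta$ and have the same covariance with every $v(f)$.

## 3 Optimal Estimation of Rigid Motion

### 3.1 The model

An eye with $N=2n$ receptors at spacing $\phi_0$ has Nyquist frequency $k_*=\pi/\phi_0$. We neglect aliasing and describe the eye by the modes $k_j=jk_*/n$, $1\le j\le n$. Each $Y_j$ has the form (1), with a common $\theta$ and independent $c_j,\xi_j$. The parameters of the mode at $k$ are $\gamma(k)$ and $\sigma(k)=\rho\,\sigma_*(k)$, where $\rho>0$ sets the SNR. A subscript $j$ denotes evaluation at $k_j$, and a subscript $0$ on $G,\Sigma,\mu$ denotes evaluation at $k=0$.

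**Standing assumption.** *The numbers $D,k_*>0$ are fixed, and $\sigma_*,\gamma$ are fixed, continuous, strictly positive functions on $[0,k_*]$.*

In the notation of [12], $\gamma=1/\tau$, $\beta=1/\tilde\tau$ and $\sigma=R|M|^2S_C/\phi_0$. Here $R$ is the photon counting rate, $M$ the optical transfer function and $S_C$ the contrast spectrum. The joint law of velocity and data is invariant under time shifts, and under multiplication of any $Y_j$ by a constant phase.

We measure performance as in [12]. A stationary output with spectrum $S_{OO}$, and cross spectrum $S_{Ov}$ with the velocity, has gain $g=S_{Ov}/2D$ and *equivalent input noise* $\eta=S_{OO}/|g|^2-2D$. The best linear filter of this output leaves an error spectrum $e$ given by

$$\frac1e=\frac1{2D}+\frac1\eta.\tag{9}$$

Now let $\mathcal V$ be a shift-invariant linear space of square-integrable functions of the data. Then $\inf_{T\in\mathcal V}E(v(f)-T)^2$ is a shift-invariant quadratic form bounded by $2D\|f\|^2$. It therefore equals $\langle f,ef\rangle$ with $0\le e\le2D$, and (9) defines the least noise of the class. When $\mathcal V$ contains all square-integrable functions of the data, we call this noise $\eta_{\rm opt}$.

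Inequalities between spectra hold almost everywhere. Our bounds are continuous in $\omega$, so they also control the limit of zero frequency. Put

$$J(\omega)=\sum_{j=1}^nk_j^2\mu_j(\omega),\qquad\lambda=\frac{\rho}{1+\rho},\qquad\mathcal N=n\lambda^2.\tag{10}$$

**Theorem 1.** *Under the standing assumption there is a constant $C$, independent of $n$, $\rho$ and $\omega$, such that*

$$(1-C\mathcal N^{-1/5})\,J(\omega)\le\frac1{\eta_{\rm opt}(\omega)}\le J(\omega).\tag{11}$$

*For $\mathcal N\ge C$, the explicit acausal estimator $v_e$ of Eq. (19) satisfies, for every test function $f$,*

$$E\big(v_e(f)-E[v(f)\mid Y]\big)^2\le C\mathcal N^{-1/5}\,E\big(v(f)-E[v(f)\mid Y]\big)^2.\tag{12}$$

The proof takes the rest of this section.

### 3.2 An exact identity

Given $f$, let $e_*=(1/2D+J)^{-1}$ and $u=e_*f$. Define the correlator in the true moving frame,

$$S_j(u)=k_j\iint\epsilon_{ts}G_j(t-s)\operatorname{Im}\big[Y_j(t)\bar Y_j(s)e^{-ik_j\theta_{ts}}\big]\,dt\,ds.\tag{13}$$

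It depends only on $c_j+\xi_j$. Thus the $S_j$ are independent of each other and of $\theta$. By (3) and Lemma 1 they have mean zero and variance $k_j^2\langle u,\mu_ju\rangle$. Put $V=v(Ju)+\sum_jS_j(u)$.

We claim that every square-integrable function $T$ of the data satisfies

$$E(v(f)-T)^2=\langle f,e_*f\rangle+E(V-T)^2.\tag{14}$$

Let $\Psi=v(f)-V=v(u)/2D-\sum_jS_j(u)$. The variances above give $E\Psi^2=\langle f,e_*f\rangle$ and $E\Psi V=0$. So it suffices to show that $E[\Psi\mid Y]=0$.

Take $\chi=\exp(i\operatorname{Re}\sum_j\langle\varphi_j,Y_j\rangle)$ with $\varphi_j\in L^2$. Its conditional mean is $\chi_\theta=\exp(-\frac14\sum_j\langle\varphi_j,\Gamma_j^\theta\varphi_j\rangle)$. Let $A_j,H_j$ be the kernels of Lemma 1. The derivative of $\Gamma_j^\theta$, when the velocity is shifted in the direction $u$, is $k_jH_j$. Gaussian integration by parts, in $\theta$ for the first formula and in $Y_j$ for the second, gives

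$$\frac{E[\chi\,v(u)]}{2D}=-\frac14E\Big[\chi_\theta\sum_jk_j\langle\varphi_j,H_j\varphi_j\rangle\Big],\qquad E[\chi S_j\mid\theta]=-\frac14\chi_\theta\,k_j\langle\varphi_j,\Gamma_j^\theta A_j\Gamma_j^\theta\varphi_j\rangle.$$

Lemma 1 now gives $E\chi\Psi=0$. The variables $\chi$ span a dense set of functions of the data, so (14) follows.

The problem is reduced to approximating $V$ without knowing the frame.

### 3.3 A reflection symmetry

We must show that small local errors do not accumulate over long times. Call a function of the fields $(\dot\theta,c_j,\xi_j)$ *odd* if it has two properties. It is unchanged when any pair $(c_j,\xi_j)$ is multiplied by a constant phase, and it changes sign under the reflection $(\dot\theta,c,\xi)\mapsto(-\dot\theta,\bar c,\bar\xi)$. Both operations preserve the law of the fields.

**Lemma 2.** *Let $Z_{ts}=-Z_{st}$ be odd. Suppose that for $s<t$ it is determined by the fields in $[s-2,t+1]$, and that $\|Z_{ts}\|_2\le Be^{-a(t-s)}$ with $a>0$. Then*

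$$E\Big(\iint\epsilon_{ts}Z_{ts}\,dt\,ds\Big)^2\le C_aB^2\|u\|_-^2,$$

*where $C_a$ depends only on $a$.*

*Proof.* Consider an odd variable determined by the fields after time $t_0$. By the Markov property, its conditional mean given the fields up to $t_0$ is a function of the $c_j(t_0)$. Phase invariance makes this a function of the moduli $|c_j(t_0)|$. Reflection changes its sign and leaves the moduli fixed, so it vanishes.

Hence odd variables belonging to disjoint time intervals are orthogonal. At fixed lag $\ell>0$, Eq. (5) then gives

$$E\Big(\int\epsilon_{s+\ell,s}Z_{s+\ell,s}\,ds\Big)^2\le2(\ell+3)\,B^2e^{-2a\ell}\,(\ell^2+4)\|u\|_-^2.$$

Take square roots and integrate over $\ell$. $\square$

### 3.4 A coarse estimate of the frame

To treat all SNRs together, replace $t$ by $t\sqrt{1+\rho}$ and rescale $Y$ so that the noise keeps unit strength. This divides $D,\gamma,\sigma,\beta,\omega$ and $\eta$ by $\sqrt{1+\rho}$, and multiplies $J$ by the same factor. Theorem 1 is unchanged.

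Until the end of Section 3 we use the new units. The constants $C$ and $a>0$, and those implied by $\asymp$, still depend only on the original data of the standing assumption. Equations (2) and (6) give

$$\gamma_j\asymp D\le C,\quad\sigma_j\asymp\frac\lambda D,\quad\beta_j\asymp1,\quad G_j(t)\le C\lambda e^{-2a|t|},\quad\mu_j\asymp\frac{\lambda^2}{D(1+\omega^2)}.\tag{15}$$

In particular $\langle u,Ju\rangle\asymp(\mathcal N/D)\|u\|_-^2$.

Assume that $\mathcal N$ is large, and set

$$\kappa=k_*\mathcal N^{-1/15},\qquad h=\mathcal N^{-2/5},\qquad d=\sqrt D\,\mathcal N^{-1/5}.$$

Call the modes with $k_j\le\kappa$ *coarse* and the others *fine*. The number of coarse modes is of order $n\kappa$, which is large.

On the coarse modes choose weights $w_j=a_1k_j+a_2k_j^3$ with $\sum w_jk_j=1$ and $\sum w_jk_j^3=0$. After scaling $k$ by $\kappa$ and averaging over the modes, the matrix of these two equations tends to the invertible Gram matrix of $x,x^3$ on $[0,1]$. Hence $|w_j|\le C/(n\kappa^2)$, and

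$$\sum w_j^2\le\frac C{n\kappa^3},\qquad\Big|\sum w_j\sin(k_jx)-x\Big|\le C\kappa^4|x|^5.\tag{16}$$

Fix a smooth function $\psi$ supported in $[1,2]$ with integral one. For $q=\psi$ and $q=\psi'$, form the correlators

$$X_q(t)=\sum_{\rm coarse}w_jX_{q,j}(t),\qquad X_{q,j}(t)=\frac1h\int_t^{t+h}\!dt'\!\int ds\;q(t'-s)\,\frac{\operatorname{Im}[Y_j(t')\bar Y_j(s)]}{\Sigma_j(t'-s)}.\tag{17}$$

Our estimate of the displacement $\theta_{ts}$, and its error, are

$$\vartheta_{ts}=X_\psi(t)-X_\psi(s)-\int_s^tX_{\psi'}(r)\,dr,\qquad\delta_{ts}=\theta_{ts}-\vartheta_{ts}.\tag{18}$$

The error is odd and independent of the fine $c_j,\xi_j$. For $s<t$ it is determined by the fields in $[s-2,t+1]$.

**Lemma 3.** $\|\delta_{ts}\|_6\le C(1+|t-s|)\,d$.

*Proof.* Let $x_q(t)=\int q(r)\theta_{t,t-r}\,dr$. Then $x_\psi=\theta-\psi*\theta$ and $x_{\psi'}=-(\psi*\theta)'$. So (18) would return $\theta_{ts}$ exactly if $X$ were replaced by $x$. It suffices to prove $\|X_q(t)-x_q(t)\|_6\le Cd$.

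Conditioning on $\theta$ replaces the fraction in (17) by $\sin(k_j\theta_{t's})$. By (16),

$$\|E[X_q(t)\mid\theta]-x_q(t)\|_6\le C\big(\kappa^4D^{5/2}+\sqrt{Dh}\big)\le Cd.$$

For the fluctuations, split $X_{q,j}$ as in Section 2.1. For $1\le t'-s\le2$ we have $\Sigma_j(t'-s)\asymp\sigma_j$ and

$$\big|\operatorname{Im}[c_j(t')\bar c_j(s)e^{ik_j\theta_{t's}}]\big|\le|c_j(t')-c_j(s)|\,|c_j(s)|+k_j|c_j(s)|^2|\theta_{t's}|.$$

The right side has $L^6$ norm at most $C\sigma_j\sqrt D$. Thus $\|X_{q,j}^c\|_6\le C\sqrt D$.

The antisymmetrized kernel of $X_{q,j}$ is bounded by $C/(h\sigma_j)$. It is supported on two rectangles with sides $h$ and at most $2$. Equation (4) and hypercontractivity, applied conditionally on $\theta$, give

$$\|X^\xi_{q,j}\|_6^2\le\frac Ch\Big(\frac1{\sigma_j^2}+\frac1{\sigma_j}\Big)\le\frac{CD}{\lambda^2h}.$$

The modes are independent given $\theta$. Apply conditionally the Marcinkiewicz–Zygmund inequality $E(\sum Z_j)^6\le CE(\sum Z_j^2)^3$, valid for independent centered variables, and then Minkowski's inequality. This yields

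$$\|X_q-E[X_q\mid\theta]\|_6^2\le C\sum w_j^2\|X_{q,j}\|_6^2\le\frac{CD}{\mathcal N\kappa^3h}\le Cd^2.\qquad\square$$

### 3.5 The correlator in a moving frame

Let $J_>$ be the sum (10) restricted to the fine modes. By (15), $0\le1-J_>/J\le C\kappa^3$. Put $\tilde u=(J/J_>)u$ and $\tilde\epsilon_{ts}=\int_s^t\tilde u$. The estimator is

$$v_e(f)=\sum_{\rm fine}k_j\iint\tilde\epsilon_{ts}\,G_j(t-s)\Big\{\operatorname{Im}\big[Y_j(t)\bar Y_j(s)e^{-ik_j\vartheta_{ts}}\big]+k_j\Sigma_j(t-s)\,\vartheta_{ts}\Big\}\,dt\,ds.\tag{19}$$

The first term shifts the image by the coarse estimate and measures the remaining motion. The second term adds the coarse estimate back.

Let $\tilde V$ be (19) with $\vartheta$ replaced by $\theta$. By (8), $\tilde V=v(Ju)+\sum_{\rm fine}S_j(\tilde u)$. Hence

$$E(V-\tilde V)^2=\langle u,(J^2/J_>-J)u\rangle\le C\mathcal N^{-1/5}\langle u,Ju\rangle.$$

Next write $v_e(f)-\tilde V=R_1+R_2+R_3$. With sums over the fine modes, and $G_j,\Sigma_j$ evaluated at $t-s$, the three terms are

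$$\begin{aligned}
R_1&=\iint\tilde\epsilon_{ts}\sum_jk_jG_j\Sigma_j\,[\sin(k_j\delta_{ts})-k_j\delta_{ts}],\\
R_2&=\sum_jk_j\iint\tilde\epsilon_{ts}\,G_j\operatorname{Im}\big\{[c_j(t)\bar c_j(s)-\Sigma_j]\,(e^{ik_j\delta_{ts}}-1)\big\},\\
R_3&=\sum_jQ_j^\xi\big[ik_j\tilde\epsilon_{ts}\,G_j\,(e^{ik_j\vartheta_{ts}}-e^{ik_j\theta_{ts}})\big].
\end{aligned}$$

For $R_1$ use $|\sin x-x|\le|x|^3/6$ and Lemma 3. Lemma 2 applies with $B=C\mathcal Nd^3/D$, so

$$ER_1^2\le CD\,\mathcal N^{4/5}\|u\|_-^2.$$

Given $\theta$ and the coarse modes, the summands of $R_2$ are independent and centered, so their variances add. Lemma 2 applies to each with $B=C\lambda^2d/D$, so

$$ER_2^2\le C\lambda^2D^{-1}\mathcal N^{3/5}\|u\|_-^2.$$

The variances in $R_3$ add for the same reason. Each kernel is bounded by $C\lambda e^{-2a|t-s|}|\tilde\epsilon_{ts}\delta_{ts}|$. Use (4), the Cauchy–Schwarz inequality in its inner integral, Lemma 3 and (5). The result is

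$$ER_3^2\le Cn(1+\lambda/D)\lambda^2d^2\|u\|_-^2\le C\mathcal N^{3/5}\|u\|_-^2.$$

Since $D\le C$ and $\lambda\le1$, each of these three bounds is at most $C\mathcal N^{4/5}D^{-1}\|u\|_-^2$. We conclude that

$$E(V-v_e(f))^2\le\zeta\,\langle u,Ju\rangle,\qquad\zeta=C\mathcal N^{-1/5}.\tag{20}$$

As $f$ is arbitrary, (14) and (20) show that the optimal error spectrum satisfies $e_*\le e\le e_*(1+\zeta Je_*)$. Therefore

$$\frac1{e_*}-\zeta J\le\frac1e\le\frac1{e_*},$$

and subtracting $1/2D$ gives (11). For bounded $\mathcal N$ the left inequality of (11) is trivial once $C$ is enlarged, while the right one needs only (14).

Finally, the left side of (12) is the excess mean-square error of $v_e(f)$ over the optimum. By (14) and (20) this excess is at most $\zeta\langle f,e_*f\rangle$, and the optimum is at least $\langle f,e_*f\rangle$. This proves Theorem 1. $\square$

## 4 Characterization of Correlators

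Estimator (19) feeds one correlator into another. Could a single correlator do as well? We return to the original units and fix $\rho$. Constants may now depend on $\rho$.

### 4.1 The best correlator

Let $\eta_{\rm cor}$ be the least noise in the class of real polynomials of degree at most three in the smeared data and their conjugates. The kernels are unrestricted and may depend on $n$.

**Theorem 2.** *Under the standing assumption, fix $\rho>0$ and $\Omega<\infty$. As $n\to\infty$, uniformly for $|\omega|\le\Omega$,*

$$\eta_{\rm cor}(\omega)=\frac{2+o(1)}{3\pi k_*^2\,\mu_0(\omega)}\;\frac1n\Big(\frac{\log n}{\log\log n}\Big)^3.\tag{21}$$

*The same asymptotic value is attained by correlators, that is, by estimators of degree two.*

A correlator sees a displacement $x$ through the functions $\sin k_jx$. To respond linearly it must cancel many terms of their Taylor series, and this cancellation amplifies noise. The next lemma, proved in the Appendix, measures the cost. Write $|P|_n^2=n^{-1}\sum_jP(k_j)^2$.

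**Lemma 4.** *Let $m\to\infty$ through odd integers with $m\le\log n$. Let $W$ be the odd polynomial of degree at most $m$ such that*

$$\frac1n\sum_jW(k_j)P(k_j)=P'(0)$$

*for every odd $P$ of degree at most $m$. Put $\Lambda=|W|_n^2=W'(0)$. Then:*

- *(a) $\Lambda\sim2m^3/(3\pi k_*^2)$.*
- *(b) The probability distribution with weights $W(k_j)^2/(n\Lambda)$ at the points $k_j$ converges to the point mass at $0$.*
- *(c) $\int_0^1|W(\alpha\,\cdot)|_n^2\,d\alpha\le C\Lambda\log m$.*
- *(d) The coefficients of $W$ are at most $C^m\sqrt\Lambda$ in modulus.*

In the proof of Theorem 2, $f$ has its spectrum in $[-\Omega,\Omega]$, where $\mu_0$ is bounded above and below. Every $o(1)$ is uniform in such $f$. It suffices to prove (21) for the error spectrum $e$, since $e\to0$ implies $\eta\sim e$. Fix $z\in(0,1)$.

#### 4.1.1 Upper bound

Take $m\sim(1+z)\log n/\log\log n$, and fix a large lag $\ell$. Define

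$$\mu^{(\ell)}(\omega)=\int_{-\ell}^{\ell}G_0(t)\Sigma_0(t)\,\frac{2(1-\cos\omega t)}{\omega^2}\,dt.$$

This tends uniformly to $\mu_0$ as $\ell\to\infty$. With $u=f/\mu^{(\ell)}$, use the correlator

$$T=\frac1n\sum_jW(k_j)\,Q_j[A_{k_j}],\qquad A_k(t,s)=i\epsilon_{ts}\,\mathbf 1_{|t-s|\le\ell}\,\frac{G_0\Sigma_0}{\Sigma_k}(t-s).$$

Its conditional mean is

$$E[T\mid\theta]=\iint_{|t-s|\le\ell}\epsilon_{ts}\,G_0\Sigma_0\,F(\theta_{ts}),\qquad F(x)=\frac1n\sum_jW(k_j)\sin k_jx.$$

If $F(x)$ were $x$, this would equal $v(f)$, as in (8). The definition of $W$ and Taylor's theorem give

$$|F(x)-x|\le\sqrt\Lambda\,\frac{(k_*|x|)^{m+2}}{(m+2)!}.$$

Since $E\theta_{ts}^{2r}\le(4D\ell)^rr!$ for $|t-s|\le\ell$, we get

$$\|F(\theta_{ts})-\theta_{ts}\|_2^2\le\Lambda C_\ell^m/m!=n^{-1-z+o(1)}.$$

By Lemma 2, the mean-square bias $E(E[T\mid\theta]-v(f))^2$ is $o(1/n)\|f\|^2$.

For the variance, compare $A_k$ with the kernel $i\epsilon G_k^\theta$ of Lemma 1. By (5), their mean-square distance is at most $b(k)^2\|u\|^2$, where

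$$b(k)^2=\int t^2\,E\Big|\mathbf 1_{|t|\le\ell}\frac{G_0\Sigma_0}{\Sigma_k}(t)-G_k(t)e^{ik\theta_{t0}}\Big|^2dt.$$

The function $b$ is continuous on $[0,k_*]$, and $b(0)\to0$ as $\ell\to\infty$. The operators $\Gamma_k$ are uniformly bounded, so (3) and Lemma 1 give

$$E\operatorname{Var}(T\mid\theta)\le\frac1{n^2}\sum_jW(k_j)^2\big(\langle u,\mu_ju\rangle^{1/2}+Cb(k_j)\|u\|\big)^2.$$

As $k\to0$, $\mu_k\to\mu_0$ uniformly in $\omega$. By Lemma 4(b), the right side is therefore at most

$$\frac\Lambda n\Big(\langle u,\mu_0u\rangle^{1/2}+[Cb(0)+o(1)]\,\|u\|\Big)^2.$$

Use Lemma 4(a), and let $n\to\infty$, then $\ell\to\infty$, then $z\to0$. This gives the upper bound in (21).

#### 4.1.2 Lower bound

Let $T$ be any polynomial of degree at most three. Averaging it over the constant phases of the modes cannot increase its mean-square error. A monomial survives this average only if it contains each $Y_j$ as often as $\bar Y_j$. So we may assume that $T=\text{const}+\sum_jQ_j[A_j]$.

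Put $\Delta=v(f)-T$. Let $\Xi$ be a centered, square-integrable function of $\theta$, and define the kernels $K_j=E[\Xi\,\Sigma_j^\theta]$. By (3),

$$E[\Xi\,v(f)]=E\big[\Xi\,E(\Delta\mid\theta)\big]+\sum_j\operatorname{tr}(A_jK_j),$$

$$E\Delta^2=E\big[E(\Delta\mid\theta)^2\big]+\sum_jE\|(\Gamma_j^\theta)^{1/2}A_j(\Gamma_j^\theta)^{1/2}\|^2.$$

The Cauchy–Schwarz inequality gives

$$E\Delta^2\ge\frac{(E[\Xi\,v(f)])^2}{E\Xi^2+\sum_jE\|(\Gamma_j^\theta)^{-1/2}K_j(\Gamma_j^\theta)^{-1/2}\|^2}.\tag{22}$$

We need a variable $\Xi$ that is correlated with the velocity but nearly invisible to correlators. Take $m\sim(1-z)\log n/\log\log n$ and $P=W/\Lambda=\sum_pP_pk^p$. Then $P_1=1$ and $|P|_n^2=1/\Lambda$. Put $u=f/\mu_0$.

Divide time into intervals $I_b$, $b\in\mathbb Z$, now of length $h=1/\log m$. Let $\Theta_b$ be the increment of $\theta$ on $I_b$, and let $u_b$ be the mean of $u$ there. The step function $\bar u$ with values $u_b$ satisfies $\|\bar u-u\|\le h\Omega\|u\|$. Using Wick powers, define

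$$\Xi=h\sum_bu_b\sum_{p\ {\rm odd}}(-1)^{(p-1)/2}\,\frac{P_p}{(2Dh)^p}\,{:}\Theta_b^p{:}\,.$$

Only $p=1$ contributes to the numerator of (22), and

$$E[\Xi\,v(f)]=\langle\bar u,f\rangle=(1+o(1))\langle u,f\rangle.\tag{23}$$

Orthogonality of Wick powers and Lemma 4(d) give

$$E\Xi^2=h\|\bar u\|^2\sum_p\frac{p!\,P_p^2}{(2Dh)^p}\le\frac{m!\,(C/h)^m}{\Lambda}\|u\|^2=\frac{n^{1-z+o(1)}}\Lambda\|u\|^2.\tag{24}$$

For $s<t$, let $\alpha_b=|I_b\cap[s,t]|/h$. For centered jointly Gaussian $X,X'$ one has $E[{:}X^p{:}\,e^{iX'}]=(iEXX')^pe^{-EX'^2/2}$. Hence

$$K_j(t,s)=i\,\Sigma_j(t-s)\,e^{-Dk_j^2(t-s)}\;h\sum_bu_bP(\alpha_bk_j).$$

Split the last factor into three parts:

$$h\sum_bu_bP(\alpha_bk_j)=P(k_j)\,\epsilon_{ts}+P(k_j)\int_s^t(\bar u-u)+h\sum_bu_b\big[P(\alpha_bk_j)-\alpha_bP(k_j)\big].\tag{25}$$

The sum over $j$ in (22) is a squared norm of the family $(K_j)$, and it is at most $\sum_j\|K_j\|^2$ because $\Gamma_j\ge1$. We estimate this squared norm for each part of (25).

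*First part.* The kernel $i\epsilon_{ts}\Sigma_je^{-Dk_j^2|t-s|}$ is the expectation of the kernel $H_j$ of Lemma 1. Since $\operatorname{Var}e^{ik\theta_{ts}}\le2Dk^2|t-s|$, Eq. (5) bounds their mean-square distance by $Ck_j^2\|u\|^2$. By Lemmas 1 and 4(b), the contribution is at most

$$\sum_jP(k_j)^2\big(\langle u,\mu_ju\rangle^{1/2}+Ck_j\|u\|\big)^2=(1+o(1))\frac n\Lambda\langle u,\mu_0u\rangle.$$

*Second part.* By (5), it contributes at most $Ch^2\Omega^2(n/\Lambda)\|u\|^2$.

*Third part.* Only the intervals containing $s$ or $t$ appear, since the bracket vanishes when $\alpha_b$ is $0$ or $1$. If just one endpoint lies in $I_b$, then $\alpha_b$ ranges uniformly over $(0,1)$ as that endpoint ranges over $I_b$. If both do, then $\alpha_b=(t-s)/h$ has density at most $2$. Integrating against the exponentially decaying $\Sigma_j^2$ and using Lemma 4(c), we find a contribution of at most

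$$Cnh^2\|\bar u\|^2\int_0^1\big(|P(\alpha\,\cdot)|_n^2+|P|_n^2\big)\,d\alpha\le Ch^2\log m\;\frac n\Lambda\|u\|^2.$$

The last two contributions and (24) are all $o(n/\Lambda)\|u\|^2$. The triangle inequality, (22) and (23) now give

$$E\Delta^2\ge(1-o(1))\frac\Lambda n\langle f,f/\mu_0\rangle.$$

Use Lemma 4(a) and let $z\to0$. This completes the proof of Theorem 2. $\square$

### 4.2 Output non-linearities

A non-linearity applied to a fixed correlator can produce terms of all orders, so Theorem 2 does not cover it. The obstruction in this case is saturation.

**Theorem 3.** *Let $O(t)$ be a square-integrable, time-invariant function of the data in $[t-L,t+L]$. Suppose that $|E[O(t)\mid\theta]|\le B$ almost surely. Then, for every $n$, wherever the gain $g(\omega)$ is non-zero,*

$$\eta(\omega)\ge4D\exp\Big(-\frac{32\,LB^2}{D\,|g(\omega)|^2}\Big).\tag{26}$$

*Proof.* The mean response $\bar O(t)=E[O(t)\mid\theta]$ depends only on the velocity in $[t-L,t+L]$. Expand it in multiple Wiener integrals against $d\theta$, writing $\bar O(0)=\sum_pI_p(o_p)$ with $o_p$ symmetric and supported in $[-L,L]^p$.

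The difference $O-\bar O$ is orthogonal to every function of $\theta$. Thus $|g|=|\hat o_1|$ and $\eta|g|^2\ge\sum_{p\ge2}s_p$, where $s_p$ is the spectrum of the $p$th term. Fourier transforming its covariance gives

$$s_p(\omega)=p!\,(2D)^p\|m_p\|^2,\qquad m_p(x)=\int o_p(t+x_1,\dots,t+x_{p-1},t)\,e^{i\omega t}dt.$$

The function $m_p$ is supported in $[-2L,2L]^{p-1}$. Its Fourier transform is $\hat o_p$ restricted to the plane $\nu_1+\dots+\nu_p=\omega$. On that plane, therefore,

$$|\hat o_p(\nu)|^2\le\frac{(4L)^{p-1}s_p(\omega)}{p!\,(2D)^p}.$$

Now add the drift $y\cos(\omega t+\varphi)$, with $y>0$, to the velocity on $[-L,L]$. By the Cameron–Martin theorem, the mean of $\bar O(0)$ becomes

$$\sum_py^p\int o_p(t_1,\dots,t_p)\prod_i\cos(\omega t_i+\varphi)\,dt_i,$$

and it is still at most $B$ in modulus. The series converges uniformly in $\varphi$.

Extract the coefficient of $e^{i\varphi}$. The term $p=1$ gives $y\hat o_1(\omega)/2$. The $p$th term is $(y/2)^p$ times a sum of at most $2^p$ values of $\hat o_p$, all on the plane above. By Cauchy–Schwarz,

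$$\frac{y|g|}2\le B+\Big(\frac{\eta|g|^2}{4L}\Big)^{1/2}e^{Ly^2/D}.$$

Taking $y=4B/|g|$ gives (26) with the prefactor $4LB^2/|g|^2$. This prefactor is at least $4D$, because $|g|^2\le2L\|o_1\|^2$ and $2D\|o_1\|^2\le B^2$. $\square$

To apply the theorem, let $X(t)=n^{-1}\sum_jQ_j[A_j(\cdot-t,\cdot-t)]$ be a correlator. Suppose that its kernels are supported in a fixed square $[-L,L]^2$ and have uniformly bounded $L^2$ norms. By (3) and hypercontractivity, each conditional moment of $X(t)$ is bounded uniformly in $\theta$ and $n$.

Let $O=\Phi(X)$, where $\Phi$ is any measurable function of polynomial growth. Then Theorem 3 applies with $B$ independent of $n$. So *the noise stays bounded away from zero wherever the gain does*. This is the conjecture of [12, §4.2.3], for finite memory and polynomial growth. The same argument covers a function of finitely many correlators, and a $\Phi$ that varies with $n$ under a fixed growth bound.

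## 5 Comparison with Earlier Theory and with Experiment

### 5.1 The two limits

The first term of (19) has the form of the renormalized correlator of [12, §3.4], followed by a linear filter. There is one change. The prior average $e^{-Dk^2|t-s|}$ of the phase factor is replaced by its estimate $e^{-ik\vartheta_{ts}}$.

This change matters even in dim light. Let $\rho\to0$ with $n\rho^2\to\infty$. Then (6) and Theorem 1 give

$$\frac1{\eta_{\rm opt}(\omega)}\sim\frac{NR^2}{\phi_0}\int_{-k_*}^{k_*}\frac{dk}{2\pi}\,\frac{k^2|M|^4S_C^2}{\gamma\,(4\gamma^2+\omega^2)}.$$

The low-SNR formula of [12, §4.2.2], obtained at fixed $N$, is the same with $\gamma+Dk^2$ in place of $\gamma$. A large eye removes the motion blur $Dk^2$, so the limits of low SNR and large $N$ do not commute.

In bright light, at fixed frequency, $J(\omega)$ tends to $\sum_jk_j^2/\gamma_j$, and it never exceeds this value. The limiting noise is white and comes from the changes in the image itself. This differs from the approximate expression in [12, §4.2.1], whose $1/N$ term vanishes at zero frequency. By (11), no estimator has that property at any finite photon flux.

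### 5.2 Possible tests

A system that implements the optimal estimator of this model at large $\mathcal N$ has three properties that could be looked for.

- Its equivalent input noise is inversely proportional to the number of receptors, down to zero frequency.
- To leading order the noise does not depend on the strength $D$ of the motion, since $D$ does not appear in $J$.
- If $\sigma$ and $\gamma$ do not depend on $k$, the noise is proportional to $1+\omega^2/\omega_c^2$, with $\omega_c=1/\tau+1/\tilde\tau$.

These are asymptotic statements about a model. We have not optimized the constant or the exponent $1/5$ in Theorem 1, and the proof of (21) gives very slow convergence. Causal estimators, aliasing, non-Gaussian images and the regime in which $\mathcal N$ is of order one are not solved here.

### 5.3 Summary

For a large eye in this Gaussian world, one algorithm is asymptotically optimal across the whole range of SNR. It estimates the displacement from coarse spatial scales, shifts the image, and correlates what remains. Its noise is $1/J(\omega)$. At fixed SNR and bounded frequency, the best single correlator is worse by a factor of order $(\log N/\log\log N)^3$. A fixed correlator with finite memory, followed by a non-linearity of polynomial growth, keeps a noise floor wherever its gain stays away from zero.

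## Appendix

Here we prove Lemma 4. By scaling, take $k_*=1$. Put $|P|^2=\int_0^1P^2$, and let $L_r$, $r$ odd, be the Legendre polynomials normalized in this norm. They are orthonormal, their coefficients are at most $C^r$ in modulus, and

$$\max_{[-1,1]}|L_r|=\sqrt{2r+1},\qquad L_r'(0)^2=(2r+1)\,r^2\,4^{1-r}\binom{r-1}{(r-1)/2}^2\sim\frac{4r^2}\pi.$$

In particular, $\max|P|\le(\deg P+1)\,|P|$ for odd $P$, where the maximum is of the pointwise modulus on $[-1,1]$.

Markov's inequality states that $\max|q'|\le(\deg q)^2\max|q|$ on $[-1,1]$. Apply it to $q=P^2$ and compare the Riemann sum with the integral. For odd $P$ of degree at most $m+2$ this gives

$$\big|\,|P|_n^2-|P|^2\big|\le C\,\frac{m^4}n\,|P|^2.\tag{27}$$

In the continuous inner product, the functional $P\mapsto P'(0)$ is represented by $W_c=\sum_{r\le m,\ r\ {\rm odd}}L_r'(0)L_r$. Its squared norm is $|W_c|^2\sim2m^3/3\pi$. By polarization of (27), the discrete inner product of $W-W_c$ with any odd $P$ of degree at most $m$ is $O(m^4/n)\,|W_c|\,|P|$. Taking $P=W-W_c$ gives $|W-W_c|=o(|W_c|)$. This proves (a).

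Expanding $W$ in the $L_r$ proves (d).

For (b), note that $k^2W_c$ is orthogonal to every odd $P$ of degree at most $m-2$, since $(k^2P)'(0)=0$. It is therefore a combination of $L_m$ and $L_{m+2}$, with coefficients $\int_0^1W_c\,k^2L_r$. The polynomial $k^2L_r$ has norm at most one and is orthogonal to $L_i$ for $i<r-2$. So these two coefficients involve only $L_{m-2}'(0)$ and $L_m'(0)$, and they are $O(m)$. Hence

$$|k^2W|_n\le Cm+o(\sqrt\Lambda)=o(\sqrt\Lambda).$$

The fourth moment of the distribution in (b) thus tends to zero.

Finally, $|W(\alpha\,\cdot)|^2\le\min\{\alpha^{-1},(m+1)^2\}\,|W|^2$ for $0<\alpha\le1$. Integrating over $\alpha$ and using (27) proves (c). $\square$
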